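# Polynomial chaos mixtures of bounded degree in Markov chain importance sampling for rare event estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov chain importance sampling estimates a small Gaussian probability $p$ by drawing particles from a smoothed zero-variance density, fitting a model to them, and sampling from the model. This work studies the error of the fit. Let $\beta=\sqrt{2\log(1/p)}$. We prove that, for every Borel failure set in every dimension $d$, the zero-variance distribution is within 1-Wasserstein distance $\varepsilon\beta$ of a mixture of laws of $Z+P(Z)$. Here $Z$ is standard Gaussian and $P$ is a polynomial map of $L^2$ norm at most $2\beta/\varepsilon$ whose degree depends on $\varepsilon$ alone. Under a dimension-free norm bound, no fixed degree works for all $\varepsilon$.

Suppose next that the logarithm of the smoothed indicator is $\Lambda$-Lipschitz and that smoothing inflates $p$ by a bounded factor. Then such mixtures reach a fixed relative accuracy with $O(e^{\varepsilon\Lambda^2})$ importance samples, in any dimension. Suppose also that this logarithm has Hessian bounded above, and that the smoothed density is a mixture of $n$ measures with bounded log-Sobolev constants. Then $n\,\mathrm{poly}(d)\,e^{\varepsilon\Lambda^2}$ independent particles suffice for the fit. The numbers of particles and samples are $p^{-o(1)}$ when $\Lambda^2=O(\log(1/p))$ and $nd=p^{-o(1)}$. No convexity is assumed. We count particles and calls to the limit state function, not arithmetic operations.

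## 1 Introduction

Let $\rho=N(0,I)$ on $\mathbb R^d$, let $g:\mathbb R^d\to\mathbb R$ be a Borel limit state function (LSF), and let $A=\{g\le0\}$ be the failure set. The goal is to estimate $p=\rho(A)\in(0,1)$. The error of an estimator is measured by
$$\mathrm{nRMSE}(\hat p)=p^{-1}\,\mathbb E[(\hat p-p)^2]^{1/2}.$$
A measure and its density share the same symbol. The letters $Z,Z'$ denote independent vectors of law $\rho$, $\mathrm{KL}$ is the Kullback–Leibler divergence, and $W_1$ is the 1-Wasserstein distance for the Euclidean norm $|\cdot|$.

**1.1 Markov chain importance sampling.** Importance sampling (IS) from $\rho^*=\mathbf 1_A\rho/p$ would have zero variance. Gradient-based samplers target a smoothed version of it,
$$\rho^*_\sigma=\frac{F_\sigma\rho}{p_\sigma},\qquad F_\sigma=\frac1{1+e^{(g-\mu)/\sigma}},\qquad p_\sigma=\int F_\sigma\,d\rho ,$$
with $\sigma>0$ and $\mu\ge0$. Markov chain importance sampling (MCIS), due to Botev, L'Ecuyer and Tuffin [BLT13], draws particles from such a target (Step 1), fits a normalized density to them (Step 2), and runs IS with that density (Step 3).

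Beh, Morio, Simatos and Weissmann [BMSW25] use Langevin dynamics in Step 1. They bound the bias of the unadjusted Langevin algorithm (ULA) when $\rho^*_\sigma$ is strongly log-concave, and the error of Step 3 when the fit is exact. They leave the error of Step 2 open.

This error is decisive, since the IS sample size is roughly the exponential of the divergence between the target and the fit [CD18]. Two questions arise. Is there a model, of complexity controlled uniformly in $d$ and $p$, that can represent every rare event? And if Step 1 succeeds, can this model be fitted from few particles?

**1.2 Literature overview on the fitting step.** Common models are Gaussian and von Mises–Fisher–Nakagami mixtures [PGS19]. The best single Gaussian is studied in [BFMS26]. The efficiency guarantees we know of use a geometric description of $A$, such as its dominating points [BHLZ21], the local shape of its boundary [WKT26], or a low-dimensional informative subspace [UPMS21]. Polynomial maps of a Gaussian vector are an established model in Bayesian computation [EM12].

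The closest results are structure theorems in Gaussian space. Talagrand's inequality [Tal96] couples $\rho$ and $\rho^*$ at mean distance at most $\beta=\sqrt{2\log(1/p)}$, but gives no regularity for the displacement. For convex $A$, Caffarelli's theorem [Caf00] provides a Lipschitz transport map. For a general $\Lambda$-log-Lipschitz perturbation of $\rho$ there is again a Lipschitz map, with a constant exponential in $\Lambda^2$ [FMS24]. For rare events this is at least a power of $1/p$.

Mixtures of shifted Gaussians, or of product measures, approximate a measure whose log-density has a gradient of low complexity [Eld18, Aus19], or whose log-Sobolev deficit is small [ELS20]. Shifts alone are not enough in general: Mossel and Neeman [MN18] show that a noise stable set need not correlate with any half-space.

**1.3 Contribution and organization of the work.** Theorem 3.1 shows that the displacement in Talagrand's inequality can be taken to be a *random polynomial of bounded degree*, up to an error $\varepsilon\beta$ and a factor $2/\varepsilon$ in its norm. It needs no assumption on $A$, and the degree depends on neither $d$ nor $p$. Theorem 3.4 converts this into an IS guarantee for Lipschitz LSFs. Theorem 3.6 bounds the number of particles in terms of the number of modes of $\rho^*_\sigma$, under a one-sided curvature bound. Corollary 3.7 covers all three steps when $g$ is smooth and $\rho^*_\sigma$ satisfies a log-Sobolev inequality.

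The main idea is to run Hamiltonian dynamics for a quarter of the Gaussian period, starting at a point $Y$ drawn from the target with velocity $Z$. The final position again follows the target. It has the form $Z+U_Y(Z)$, where both $U_Y$ and the Hilbert–Schmidt norm of its Jacobian are $O(\Lambda)$. The choice among modes, which would make a single transport map irregular, is made by $Y$.

Several ingredients are borrowed. Viewing Hamiltonian dynamics as a perturbed rotation is the basis of [BPSS11]. Starting Langevin dynamics from data in order to treat mixtures is studied in [KLV25]. Lemma 5.3 is a form of Wyner's soft covering argument [Wyn75].

Section 2 describes the scheme, Section 3 states the results, and Section 4 discusses their limits. The proofs are in Section 5.

## 2 An MCIS scheme with polynomial chaos mixtures

The scheme is defined under the following assumption, which Section 3.1 does not use.

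**Assumption 2.1.** The LSF $g$ is $K$-Lipschitz, and $p_\sigma\le bp$ for some $b\ge1$. We put $\Lambda=\max\{1,K/\sigma\}$.

Then $\log F_\sigma$ is $\Lambda$-Lipschitz. Since $F_\sigma\ge1/2$ on $A$, we also have $\rho^*\le2b\rho^*_\sigma$. Given a target accuracy $\eta\in(0,1)$, set
$$\zeta=\eta/(64b).$$

**2.1 Step 1: particles.** Draw $M$ independent particles from a common law within total variation distance $\zeta$ of $\rho^*_\sigma$, and evaluate $g$ at each of them.

**2.2 Step 2: polynomial chaos mixture model.** For $D\ge d$, let $\xi\sim N(0,I_D)$, and let $Z$ consist of its first $d$ coordinates.

**Definition 2.2.** Let $\mathcal P_k(D,R)$ be the set of polynomial maps $P:\mathbb R^D\to\mathbb R^d$ of total degree at most $k$ such that $\|P\|_2:=\mathbb E[|P(\xi)|^2]^{1/2}\le R$. For $\tau\in(0,1)$, the *chaos density* $q_{P,\tau}$ is the density of
$$\sqrt{1-\tau}\,\big(Z+P(\xi)\big)+\sqrt\tau\,Z',$$
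where $Z'$ is independent of $\xi$.

Thus $P=0$ gives $\rho$, degree $0$ gives its shifts, and degree $1$ gives Gaussians with modified covariance.

Fix $k,D,\tau$ and a number $m$ of components. Let $\mathcal N$ be a $(\tau\Lambda/3)$-net of $\mathcal P_k(D,\Lambda)$ for $\|\cdot\|_2$. By the volume bound it can be chosen with
$$\log|\mathcal N|\le d(D+1)^k\log(7/\tau).\tag{1}$$
Let $\mathcal Q$ be the set of mixtures $m^{-1}\sum_{i\le m}q_{P_i,\tau}$ with $P_i\in\mathcal N$. Select $\hat q\in\mathcal Q$ and $\hat\lambda>0$, with $\hat\lambda$ as large as possible, such that $\hat q\ge\hat\lambda F_\sigma\rho$ at no fewer than $(1-14\zeta)M$ particles. This step makes no further call to $g$.

**2.3 Step 3: importance sampling estimate.** For a positive density $q$, a threshold $\lambda>0$ and independent $X_1,\dots,X_N\sim q$, put
$$\hat p_{q,\lambda}=\frac1N\sum_{i=1}^N\frac{\mathbf 1_A(X_i)\rho(X_i)}{q(X_i)}\;\mathbf 1\big\{q(X_i)\ge\lambda F_\sigma(X_i)\rho(X_i)\big\}.$$
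The scheme returns $\hat p_{\hat q,\hat\lambda}$. The truncation creates a bias, which is included in all the error bounds below.

## 3 The fitting error

**3.1 Arbitrary failure sets.** The first theorem applies to $\nu=\rho^*$ with $\beta=\sqrt{2\log(1/p)}$.

**Theorem 3.1.** *Let $\varepsilon\in(0,1]$ and $k=\lfloor e^{16/\varepsilon}\rfloor$. Let $d\ge1$ and $\beta>0$, and let $\nu$ be a probability measure on $\mathbb R^d$ with $\mathrm{KL}(\nu|\rho)\le\beta^2/2$. There is a random element $P$ of $\mathcal P_k(d,2\beta/\varepsilon)$, independent of $Z$, such that*
$$W_1\big(\nu,\ \mathrm{Law}(Z+P(Z))\big)\le\varepsilon\beta .$$
*In particular, every Borel set $A$ of probability $e^{-\beta^2/2}$ admits a deterministic $P\in\mathcal P_k(d,2\beta/\varepsilon)$ with $\mathbb E\,\mathrm{dist}(Z+P(Z),A)\le\varepsilon\beta$.*

The dimension-free bound on $\|P\|_2$ is essential to the statement. Without it one could take $P(z)=X-z$ with $X\sim\nu$.

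A first consequence is an inverse theorem for noise stability. For $r\in(0,1)$, let
$$a_r=\mathbb P\big(rZ+\sqrt{1-r^2}\,Z'\in A\ \big|\ Z\in A\big).$$
This is the acceptance rate of the preconditioned Crank–Nicolson chain that targets $\rho^*$.

**Corollary 3.2.** *For $\varepsilon,r\in(0,1)$ there are $k$ and $C$, depending only on $\varepsilon$ and $r$, with the following property. Every Borel set $A$ of probability $p\in(0,1)$ admits $P\in\mathcal P_k\big(d,C\sqrt{\log(1/p)}\big)$ such that*
$$q_{P,1-r^2}(A)\ge e^{-2/\varepsilon}\,p^{\varepsilon}\,a_r .$$

So any fixed power of $1/p$ that this chain gains over crude Monte Carlo, by remembering a failure point, is almost entirely recovered by independent draws from one chaos density. The rate $a_r$ need not be near its maximum.

The degree must grow as $\varepsilon\to0$. Let $\Phi$ be the standard normal distribution function.

**Proposition 3.3.** *For every $k\ge0$ there is $\psi\in C_c^\infty(\mathbb R)$ with the following property. Fix $t,R>0$, and let $A_d=\{x:d^{-1/2}\sum_i\psi(x_i)\ge t\}$. As $d\to\infty$, uniformly over $D\ge d$ and $P\in\mathcal P_k(D,R)$,*
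$$\mathbb P\big(Z+P(\xi)\in A_d\big)\to\Phi(-t),\qquad \mathbb E\,\mathrm{dist}\big(Z+P(\xi),A_d\big)\ge\frac{t}{\sqrt{k+3}}-o(1).$$

Letting $t\to\infty$ shows that Theorem 3.1 requires $k\ge\varepsilon^{-2}-3$, under any dimension-free norm bound.

After an orthogonal change of the variables $(\xi,Z')$, the proposition also covers chaos densities. On these sets, mixtures of degree $k$ and bounded norm therefore fail asymptotically no more often than $\rho$ does, whatever their number of components.

**3.2 Importance sampling error for Lipschitz limit state functions.**

**Theorem 3.4.** *Let $\varepsilon,\eta\in(0,1)$ and $b\ge1$. There are $k,\tau,C$, depending only on these three numbers, such that the following holds under Assumption 2.1, in every dimension. There are $\lambda>0$ and a mixture $q$ of at most $e^{C\Lambda^2}$ densities $q_{P,\tau}$, with $P\in\mathcal P_k(d,C\Lambda)$, such that*
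$$\mathrm{nRMSE}(\hat p_{q,\lambda})\le\eta\qquad\text{whenever }N\ge Ce^{\varepsilon\Lambda^2}.$$

This concerns only what the model can represent, and the number of components may exceed $1/p$. The next result replaces that number by one proportional to the number of modes.

**3.3 Number of particles.** A probability measure $\nu$ satisfies $\mathrm{LSI}(c)$ if
$$\mathrm{KL}(u\nu|\nu)\le\frac c2\int\frac{|\nabla u|^2}{u}\,d\nu$$
for every smooth positive $u$ with $\int u\,d\nu=1$.

**Assumption 3.5.** For some $\kappa>0$, $c\ge1$ and $n\ge1$:

1. the function $g(x)/\sigma+\kappa|x|^2/2$ is convex;
2. $\rho^*_\sigma=\sum_{j=0}^nw_j\nu_j$ is a mixture of probability measures in which $\nu_1,\dots,\nu_n$ satisfy $\mathrm{LSI}(c)$ and $w_0\le\zeta$.

The constant $\kappa$ need not be small. The components may be separated by high barriers, the remainder $\nu_0$ is arbitrary, and the scheme does not know the decomposition. The strongly log-concave setting of [BMSW25, Proposition 3.5] has $n=1$, by the Bakry–Émery criterion.

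**Theorem 3.6.** *Let $\varepsilon,\eta\in(0,1)$. There are $k,\tau,C$, depending only on $(\varepsilon,\eta,b,\kappa,c)$, such that the following holds under Assumptions 2.1 and 3.5. There is a choice of $D\le Cd^2$ and $m\le Cne^{\varepsilon\Lambda^2}$, depending only on these constants and on $d,n,\Lambda$, for which the scheme of Section 2 with*
$$M\ge C\,n\,d^{2k+1}e^{\varepsilon\Lambda^2},\qquad N\ge Ce^{\varepsilon\Lambda^2}$$
*has the following guarantee. With probability at least $1-\eta$ over the particles, the nRMSE of its output, conditionally on the particles, is at most $\eta$.*

When there is one mode, Step 1 can be included in the count.

**Corollary 3.7.** *Suppose that Assumption 2.1 holds, that $g$ is $C^2$ with $\|\nabla^2g\|_{\rm op}\le\kappa\sigma$, and that $\rho^*_\sigma$ satisfies $\mathrm{LSI}(c)$. Produce the particles by independent runs of ULA started from $\rho$. Then the guarantee of Theorem 3.6 is reached with at most $C'd^{C'}e^{\varepsilon\Lambda^2}$ calls to $g$ and $\nabla g$ in total, where $C'$ depends only on $(\varepsilon,\eta,b,\kappa,c)$.*

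**Remark 3.8.** The natural scale is $\Lambda^2\asymp\log(1/p)$. For example, $g(x)=t-x_1$ with $t\ge1$, $\sigma=1/(2t)$ and $\mu=0$ has $b=3$ and $\Lambda^2\le8\log(1/p)$.

Consider any sequence of problems with $b,\kappa,c$ bounded, $\Lambda^2=O(\log(1/p))$ and $nd=p^{-o(1)}$. Letting $\varepsilon$ decrease slowly in Theorem 3.6 gives $M+N=p^{-o(1)}$ at fixed accuracy. In the setting of Corollary 3.7, the total number of calls is $p^{-o(1)}$.

## 4 Concluding remarks

Mixtures of bounded degree can represent every Gaussian rare event, up to a small error on the exponential scale. Under Assumptions 2.1 and 3.5, the number of particles needed to fit them is linear in the number of modes, up to factors $\mathrm{poly}(d)\,e^{\varepsilon\Lambda^2}$.

Three questions remain open.

- The optimal degree in Theorem 3.1 lies between $\varepsilon^{-2}-3$ and $e^{16/\varepsilon}$. We have not closed this gap.
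- Step 2 is an exhaustive search, and evaluating a chaos density means computing an integral. Neither requires a call to $g$, but we do not give a fast implementation, and the constants are far from practical.
- The particles are assumed independent. This covers ULA, but not one ensemble of the interacting dynamics of [BMSW25] at a finite time.

## 5 Proofs

We use standard facts from [BGL14]: the Gaussian log-Sobolev inequality, the Brascamp–Lieb variance bound, and the dissipation of entropy along Langevin dynamics. We also use two elementary observations.

First, let $\Pi_k$ be the orthogonal projection in Gaussian $L^2$ onto polynomial maps of degree at most $k$. The Hermite expansion gives
$$\|\Pi_kU\|_2\le\|U\|_2,\qquad\|U-\Pi_kU\|_2^2\le\frac{\mathbb E\|\nabla U\|_{\rm HS}^2}{k+1}.\tag{2}$$

Second, the negative part of $\log(d\nu/d\nu')$ has $\nu$-mean at most $1$. Markov's inequality therefore gives
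$$\nu\Big(\log\frac{d\nu}{d\nu'}>s\Big)\le\frac{\mathrm{KL}(\nu|\nu')+1}{s},\qquad s>0.\tag{3}$$

**5.1 Gaussian smoothing.** Let $f$ be $\Lambda$-Lipschitz, $\pi\propto e^f\rho$ and $\tau\in(0,1/2]$. For $X\sim\pi$ independent of $Z'$, let $\pi_\tau$ be the law of $Y=\sqrt{1-\tau}X+\sqrt\tau Z'$. Then $\pi_\tau\propto e^h\rho$, where $h$ is the smooth function
$$h(y)=\log\mathbb E\exp f(\sqrt{1-\tau}\,y+\sqrt\tau Z).$$
The law of $X$ given $Y=y$ is $\pi(\cdot|y)\propto e^f\,N(\sqrt{1-\tau}\,y,\tau I)$.

**Lemma 5.1.**

(a) *$|\nabla h|\le\Lambda$ and $W_1(\pi,\pi_\tau)\le\tau\Lambda$.*

(b) *For all $y,y'\in\mathbb R^d$,*
$$\mathrm{KL}\big(\pi(\cdot|y)\,\big|\,N(\sqrt{1-\tau}\,y',\tau I)\big)\le\tau\Lambda^2+|y-y'|^2/\tau.$$

(c) *If $f(x)-|x|^2/(4\tau)$ is concave, then $\|\nabla^2h\|_{\rm op}\le1/\tau$ and $\|\nabla^2h\|_{\rm HS}\le\Lambda\sqrt{2/\tau}$ everywhere.*

*Proof.* Differentiating either $f$ or the Gaussian kernel gives
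$$\nabla h(y)=\sqrt{1-\tau}\;\mathbb E[\nabla f(X)|y]=\frac{\sqrt{1-\tau}}\tau\Big(\mathbb E[X|y]-\sqrt{1-\tau}\,y\Big).\tag{4}$$

(a) The gradient bound follows from (4). In the time variable $t$ defined by $e^{-2t}=1-\tau$, the laws $\pi_\tau$ solve the continuity equation with velocity $-\nabla h$. By (4) its norm is at most $e^{-t}\Lambda$. Hence $W_1(\pi,\pi_\tau)\le(1-\sqrt{1-\tau})\Lambda\le\tau\Lambda$.

(b) The logarithm of the density ratio has gradient $\nabla f+\sqrt{1-\tau}(y-y')/\tau$. The Gaussian log-Sobolev inequality bounds the divergence by $\frac\tau2(\Lambda+|y-y'|/\tau)^2$, which is at most the stated quantity.

(c) The measure $\pi(\cdot|y)$ is $1/(2\tau)$-strongly log-concave, so $\mathrm{Cov}(X|y)\le2\tau I$. Differentiating (4) gives
$$\nabla^2h(y)=\frac{1-\tau}{\tau}\,\mathrm{Cov}(\nabla f(X),X|y)=\frac{1-\tau}{\tau^2}\big(\mathrm{Cov}(X|y)-\tau I\big).$$
The second expression gives the operator norm bound. For the first, Cauchy–Schwarz yields
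$$\sum_i|\mathrm{Cov}(\partial_if(X),X|y)|^2\le2\tau\sum_i\mathrm{Var}(\partial_if(X)|y)\le2\tau\Lambda^2.\qquad\square$$

**5.2 A quarter period of Hamiltonian dynamics.**

**Lemma 5.2.** *In the setting of Lemma 5.1(c), there is a smooth map $(y,z)\mapsto U_y(z)$ satisfying*
$$|U_y(z)|\le\Lambda,\qquad\|\nabla_zU_y(z)\|_{\rm HS}\le\Lambda e^{2/\sqrt\tau},$$
*such that $Z+U_Y(Z)\sim\pi_\tau$ whenever $Y\sim\pi_\tau$ is independent of $Z$.*

*Proof.* Solve $\ddot x=-x+\nabla h(x)$ with $x_0=y$ and $\dot x_0=z$. The vector field is smooth and globally Lipschitz. The flow preserves volume and the energy $|x|^2/2-h(x)+|\dot x|^2/2$, so it preserves $\pi_\tau\otimes\rho$.

By variation of constants,
$$x_t=y\cos t+z\sin t+u_t,\qquad u_t=\int_0^t\sin(t-s)\,\nabla h(x_s)\,ds.$$
Set $U_y(z)=u_{\pi/2}$. Then $x_{\pi/2}=z+U_y(z)$, which proves the claim on the law. Also $|U_y(z)|\le\Lambda\int_0^{\pi/2}\cos s\,ds=\Lambda$.

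The matrix $J_t=\nabla_zu_t$ satisfies
$$J_t=\int_0^t\sin(t-s)\,\nabla^2h(x_s)\big((\sin s)I+J_s\big)\,ds.$$
Use the Hilbert–Schmidt bound of Lemma 5.1(c) on the term containing $I$, and the operator bound on the term containing $J_s$. This gives
$$\|J_t\|_{\rm HS}\le\int_0^t(t-s)\Big(\Lambda\sqrt{2/\tau}+\tau^{-1}\|J_s\|_{\rm HS}\Big)ds.$$
Comparing with the solution of the corresponding integral equation, we obtain
$$\|J_t\|_{\rm HS}\le\Lambda\sqrt{2\tau}\,\big(\cosh(t/\sqrt\tau)-1\big).$$
Take $t=\pi/2$ and use $2\tau\le1$. $\square$

**5.3 Proof of Theorem 3.1.** In this proof put $\Lambda=2\beta/\varepsilon$ and $\tau=\varepsilon^2/8$, so that $\tau\Lambda^2=\beta^2/2$. We first show that each 1-Lipschitz function $\varphi$ admits $P\in\mathcal P_k(d,\Lambda)$ with
$$\mathbb E\,\varphi(Z+P(Z))\le\int\varphi\,d\nu+\varepsilon\beta.\tag{5}$$

Define
$$f(x)=\inf_{x'}\big\{-\Lambda\varphi(x')+|x-x'|^2/(4\tau)\big\}.$$
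This function is $\Lambda$-Lipschitz, $f(x)-|x|^2/(4\tau)$ is concave, and $-\Lambda\varphi-\tau\Lambda^2\le f\le-\Lambda\varphi$. For $\pi\propto e^f\rho$, the Gibbs variational principle gives
$$\int f\,d\pi\ \ge\ \log\int e^fd\rho\ \ge\ \int f\,d\nu-\beta^2/2 .$$
Therefore $\int\varphi\,d\pi\le\int\varphi\,d\nu+\beta^2/\Lambda$. By Lemma 5.1(a),
$$\int\varphi\,d\pi_\tau\le\int\varphi\,d\nu+\beta^2/\Lambda+\tau\Lambda=\int\varphi\,d\nu+\tfrac34\varepsilon\beta .$$

By Lemma 5.2, some $y$ satisfies $\mathbb E\varphi(Z+U_y(Z))\le\int\varphi\,d\pi_\tau$. Let $P=\Pi_kU_y$. By (2), $\|P\|_2\le\Lambda$ and
$$\|U_y-P\|_2\le\frac{2\beta}\varepsilon\,e^{-(8-4\sqrt2)/\varepsilon}\le\frac{\varepsilon\beta}4 .$$
The last step uses $8u^2\le e^{(8-4\sqrt2)u}$ for $u\ge1$. This proves (5).

It remains to remove the dependence on $\varphi$. The set $\mathcal P_k(d,\Lambda)$ is compact, so the probability measures $\omega$ on it form a weakly compact convex set. Consider
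$$(\omega,\varphi)\mapsto\int\mathbb E\varphi(Z+P(Z))\,\omega(dP)-\int\varphi\,d\nu .$$
This map is affine in each argument and continuous in $\omega$. The minimax theorem [Fan53] therefore lets us exchange the minimum over $\omega$ with the supremum over 1-Lipschitz $\varphi$. By (5), one $\omega$ makes the expression at most $\varepsilon\beta$ for all $\varphi$. Kantorovich–Rubinstein duality gives the bound on $W_1$.

The last assertion of the theorem is (5) with $\nu=\rho^*$ and $\varphi=\mathrm{dist}(\cdot,A)$. $\square$

**5.4 Proof of Corollary 3.2.** Let
$$a(x)=\mathbb P(rx+\sqrt{1-r^2}Z\in A)\in(0,1),\qquad\varphi=\sqrt{2\log(1/a)},\qquad L_r=r/\sqrt{1-r^2}.$$
Then $\nabla\log a(x)=L_r\,\mathbb E[Z\mid rx+\sqrt{1-r^2}Z\in A]$. This conditional law has divergence $\log(1/a(x))$ from $\rho$, so its mean has norm at most $\varphi(x)$. Hence $\varphi$ is $L_r$-Lipschitz.

Put $\beta=\sqrt{2\log(1/p)}$ and $s=\sqrt{2\log(1/a_r)}$. The Hermite expansion of $\mathbf 1_A$ shows that $a_r\ge p$, so $s\le\beta$. The probability measure $\nu=a\rho^*/a_r$ satisfies $\nu\le\rho/p^2$, hence $\mathrm{KL}(\nu|\rho)\le\beta^2$. Moreover $\int\log(a/a_r)\,d\nu=\mathrm{KL}(\nu|\rho^*)\ge0$, so $\int\varphi\,d\nu\le s$.

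Apply (5) to $\varphi/L_r$, with $\sqrt2\beta$ in place of $\beta$ and an accuracy depending only on $\varepsilon$ and $r$. We obtain $P$, of the required degree and norm, with $\mathbb E\varphi(Z+P(Z))\le s+\varepsilon\beta/8$.

The function $u\mapsto e^{-(u+1)^2/2}$ is convex and decreasing on $[0,\infty)$, and is at most $e^{-u^2/2}$ there. Jensen's inequality gives
$$q_{P,1-r^2}(A)=\mathbb E\,a(Z+P(Z))\ge\exp\big(-(s+\varepsilon\beta/8+1)^2/2\big).$$
Using $s\le\beta$ and $\beta\le\varepsilon\beta^2/4+1/\varepsilon$, we get $(s+\varepsilon\beta/8+1)^2/2\le s^2/2+\varepsilon\beta^2/2+2/\varepsilon$. $\square$

**5.5 Proof of Proposition 3.3.** The normalized Hermite polynomial of degree $k+2$ is orthogonal to all polynomials of degree at most $k+1$, and its derivative has squared norm $k+2$. The space $C_c^\infty(\mathbb R)$ is dense in the Gaussian Sobolev space $H^1$. Its intersection with a closed subspace of finite codimension is therefore dense in that subspace.

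We can thus choose $\psi\in C_c^\infty(\mathbb R)$ orthogonal to polynomials of degree at most $k+1$, with $\|\psi\|_2=1$ and $\|\psi'\|_2^2\le k+3$. By integration by parts, $\psi'$ is orthogonal to polynomials of degree at most $k$.

Let $S(x)=d^{-1/2}\sum_i\psi(x_i)$. Take any sequence of admissible maps $P$ indexed by $d$, and put $X=Z+P(\xi)$. For $i\ne j$, every monomial of $P_iP_j$ has degree at most $k$ in $Z_i$ or in $Z_j$. Hence $\mathbb E[\psi'(Z_i)\psi'(Z_j)P_iP_j]=0$, and
$$\mathbb E\langle\nabla S(Z),P(\xi)\rangle^2\le\|\psi'\|_\infty^2R^2/d .$$

Since $\|\nabla^2S\|_{\rm op}\le\|\psi''\|_\infty/\sqrt d$, Taylor's formula gives $S(X)-S(Z)\to0$ in $L^1$. By the central limit theorem, $S(X)$ converges in law to $N(0,1)$. This proves the first claim.

The same Hessian bound and the law of large numbers give $|\nabla S(X)|\to\|\psi'\|_2$ in probability. With $\Delta=\mathrm{dist}(X,A_d)$, Taylor's formula gives
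$$t-S(X)\le|\nabla S(X)|\,\Delta+\|\psi''\|_\infty\Delta^2/(2\sqrt d).$$
Thus $\Delta\ge(t-S(X))_+/\|\psi'\|_2-o_{\mathbb P}(1)$. Fatou's lemma and $\mathbb E(t-Z_1)_+\ge t$ give the second claim. The sequence was arbitrary, so both claims hold uniformly. $\square$

**5.6 Proof of Theorem 3.4.** From now on $f=\log F_\sigma$, $\pi=\rho^*_\sigma$ and
$$W=\exp(\varepsilon\Lambda^2+1/\zeta).$$
The next two lemmas will also be used for Theorem 3.6.

**Lemma 5.3.** *Let $(\theta,X)$ be a random pair in which $X$ has conditional density $\pi^\theta$ and marginal density $\bar\pi$. Let $(q_\theta)$ be a measurable family of densities. Suppose that*
$$\mathbb E\,\mathrm{KL}(\pi^\theta|q_\theta)\le\varepsilon\zeta\Lambda^2,\qquad\mathbb P\big(\pi^\theta(X)>B\bar\pi(X)\big)\le4\zeta .$$
*For $m=\lceil B/\zeta^2\rceil$ there are $\theta_1,\dots,\theta_m$ such that $q=m^{-1}\sum_iq_{\theta_i}$ satisfies $\bar\pi(\bar\pi>2Wq)\le12\zeta$.*

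*Proof.* Let $\mathcal G$ be the set of $(\theta,x)$ with $\pi^\theta(x)\le\min\{B\bar\pi(x),Wq_\theta(x)\}$. By (3), $(\theta,X)\in\mathcal G$ with probability at least $1-5\zeta$. Draw independent copies $\theta_i$ of $\theta$, and set
$$S(x)=\frac1m\sum_{i=1}^m\frac{\pi^{\theta_i}(x)}{\bar\pi(x)}\,\mathbf 1_{\mathcal G}(\theta_i,x).$$
Then $\mathbb ES(x)\le1$, $\int\mathbb ES\,d\bar\pi\ge1-5\zeta$ and $\mathrm{Var}\,S(x)\le B/m\le\zeta^2$. Some realization therefore has $\int|S-1|\,d\bar\pi\le6\zeta$, and so $\bar\pi(S<1/2)\le12\zeta$. Finally, $S\le Wq/\bar\pi$. $\square$

**Lemma 5.4.** *Suppose that $\lambda\ge1/(4Wp_\sigma)$, that $\pi(q<\lambda F_\sigma\rho)\le16\zeta$, and that $N\ge32bW/\eta^2$. Then $\mathrm{nRMSE}(\hat p_{q,\lambda})\le\eta$.*

*Proof.* The relative bias is $\rho^*(q<\lambda F_\sigma\rho)\le32b\zeta=\eta/2$. Each summand of the estimator, divided by $p$, has mean at most $1$ and lies between $0$ and $2/(\lambda p)\le8bW$. The relative variance is therefore at most $8bW/N\le\eta^2/4$. $\square$

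To prove the theorem, let $\tau=\varepsilon\zeta/2$. Data processing and the Gaussian log-Sobolev inequality give $\mathrm{KL}(\pi_\tau|\rho)\le\Lambda^2/2$. Apply Theorem 3.1 to $\pi_\tau$, with $\beta=\Lambda$ and accuracy $\tau\zeta$. We obtain $(P,Z,Y)$ such that $P$ is independent of $Z$, $Y\sim\pi_\tau$, and
$$\|P\|_2\le2\Lambda/(\tau\zeta),\qquad\mathbb E|Y-Z-P(Z)|\le\tau\zeta\Lambda .$$

Put $\tilde Y=Y$ if $|Y-Z-P(Z)|\le\tau\Lambda$, and $\tilde Y=Z+P(Z)$ otherwise. Draw $X$ from $\pi(\cdot|\tilde Y)$. Since $\mathbb P(\tilde Y\neq Y)\le\zeta$, the law $\bar\pi$ of $X$ is within total variation distance $\zeta$ of $\pi$.

Let $\pi^P$ be the law of $X$ given $P$. Use Lemma 5.1(b) and the joint convexity of $\mathrm{KL}$, first with $y'=Z+P(Z)$ and then with $y'=Z$. This gives
$$\mathrm{KL}(\pi^P|q_{P,\tau})\le2\tau\Lambda^2=\varepsilon\zeta\Lambda^2,\qquad\mathrm{KL}(\pi^P|\rho)\le C_1\Lambda^2,$$
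where $C_1$ depends only on $\tau$ and $\zeta$.

We have $\mathbb E\,\mathrm{KL}(\pi^P|\bar\pi)\le\mathbb E\,\mathrm{KL}(\pi^P|\rho)$. So by (3), Lemma 5.3 applies with $\theta=P$ and $B=\exp((C_1\Lambda^2+1)/\zeta)$. As $\Lambda\ge1$, the resulting mixture $q$ has at most $e^{C\Lambda^2}$ components.

The total variation bound gives $\pi(\pi>2\bar\pi)\le2\zeta$ and $\pi(\bar\pi>2Wq)\le13\zeta$. Hence $\pi(\pi>4Wq)\le15\zeta$. Lemma 5.4 with $\lambda=1/(4Wp_\sigma)$ concludes the proof. $\square$

**5.7 Proof of Theorem 3.6.** The function $u\mapsto\log(1+e^u)$ is a supremum of affine functions with slopes in $[0,1]$. By Assumption 3.5, $-f(x)+\kappa|x|^2/2$ is then a supremum of convex functions, hence convex. Set
$$\tau=\min\Big\{\frac{\varepsilon\zeta}2,\frac1{2\kappa}\Big\},\qquad T=\frac{c}{2\varepsilon\zeta}.$$
Lemmas 5.1(c) and 5.2 apply with this $\tau$.

*(i) A stationary Langevin process.* Let $dZ_s=-Z_s\,ds+\sqrt2\,d\mathsf B_s$ be a stationary Ornstein–Uhlenbeck process. For $y\in\mathbb R^d$, solve
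$$\dot V_s=-V_s+\nabla h(Z_s+V_s),\qquad V_0=U_y(Z_0),$$
and put $Y_s=Z_s+V_s$. Then $|V_s|\le\Lambda$, and $Y_s$ follows the Langevin dynamics with invariant law $\pi_\tau$. Denote its law by $\gamma^y_s$. We draw $y$ from $\pi_\tau$, independently of $(Z_s)$. By Lemma 5.2, $\mathbb E\gamma_s^y=\pi_\tau$ for all $s$.

On $[0,1]$, the process $\tilde Y_s=Y_s-(1-s)e^{-s}V_0$ starts at $Z_0$, ends at $Y_1$, and solves
$$d\tilde Y_s=\big(-\tilde Y_s+\nabla h(Y_s)+e^{-s}V_0\big)\,ds+\sqrt2\,d\mathsf B_s .$$
The added drift has norm at most $2\Lambda$, so Girsanov's theorem gives $\mathrm{KL}(\gamma^y_1|\rho)\le\Lambda^2$. Consequently
$$\mathbb E\,\mathrm{KL}(\gamma_1^y|\pi_\tau)\le\mathbb E\,\mathrm{KL}(\gamma_1^y|\rho)\le\Lambda^2.$$
The divergence from $\pi_\tau$ decreases at a rate equal to the relative Fisher information. Hence there is a deterministic $t\in[1,1+T]$ such that the smooth positive densities $u_y=d\gamma^y_t/d\pi_\tau$ satisfy
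$$\mathbb E\int\frac{|\nabla u_y|^2}{u_y}\,d\pi_\tau\le\frac{\Lambda^2}T.\tag{6}$$
Draw $X$ from $\pi(\cdot|Y_t)$. Its marginal law is $\pi$. Let $\pi^y$ be its law given $y$.

*(ii) The process remembers little beyond its mode.* Let $\nu_{j,\tau}$ be obtained from $\nu_j$ in the same way as $\pi_\tau$ from $\pi$, so that $\pi_\tau=\sum_jw_j\nu_{j,\tau}$. For $j\ge1$, $\nu_{j,\tau}$ is a 1-Lipschitz image of $\nu_j\otimes\rho$, and so satisfies $\mathrm{LSI}(c)$.

Introduce a label $J$ such that $(y,J,Y_t)$ has law $\pi_\tau(dy)\,w_j\,u_y(x)\,\nu_{j,\tau}(dx)$. Then $\mathbb P(J=j)=w_j$. Put $m_j(y)=\int u_y\,d\nu_{j,\tau}$, and note that $w_jm_j(y)\le1$. Given $y$ and $J=j$, the density of $Y_t$ with respect to $\nu_{j,\tau}$ is $u_y/m_j(y)$. The log-Sobolev inequalities and (6) give
$$\mathbb E\sum_{j\ge1}w_jm_j(y)\,\mathrm{KL}\Big(\frac{u_y}{m_j(y)}\nu_{j,\tau}\,\Big|\,\nu_{j,\tau}\Big)\le\frac{c\Lambda^2}{2T}=\varepsilon\zeta\Lambda^2 .$$

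Each of the following events has probability at most $\zeta$, the last one by (3):
$$\{J=0\},\qquad\{J\ge1,\ w_J<\zeta/n\},\qquad\{J\ge1,\ u_y(Y_t)>Wm_J(y)\}.$$
Outside these events, $u_y(Y_t)\le nW/\zeta$. The variable $\pi^y(X)/(\pi(X)u_y(Y_t))$ has mean $1$, so it exceeds $1/\zeta$ with probability at most $\zeta$. Therefore
$$\mathbb P\big(\pi^y(X)>nW\zeta^{-2}\,\pi(X)\big)\le4\zeta.\tag{7}$$

*(iii) Polynomial approximation.* Fix $y$ and divide $[0,t]$ into $\ell$ equal intervals. Let $\bar Z_s$ be the value of the Ornstein–Uhlenbeck process at the last grid point at or before $s$. Define $\bar V$ by the same equation and initial value as $V$, with $\bar Z_s$ in place of $Z_s$. Then $|\bar V_s|\le\Lambda$.

Since $\mathbb E|Z_s-\bar Z_s|^2\le2dt/\ell$, Gronwall's lemma gives
$$\|V_t-\bar V_t\|_2\le\tau^{-1}t\,e^{t/\tau}\sqrt{2dt/\ell}.$$
This is at most $\tau/3\le\tau\Lambda/3$ for $\ell=C_2d$, where the integer $C_2$ depends only on $\tau$ and $T$.

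Generate the grid values backwards in time from $Z_t$. This expresses them through a standard Gaussian vector $\xi$ of dimension $D=(\ell+1)d$ whose first block is $Z_t$. We have $\bar Z_s=Q_s\xi$ for matrices $Q_s$ with $Q_sQ_s^\top=I$. Differentiating in $\xi$,
$$\frac d{ds}\nabla\bar V_s=-\nabla\bar V_s+\nabla^2h(\bar Z_s+\bar V_s)\,(Q_s+\nabla\bar V_s).$$
Lemmas 5.1(c) and 5.2, with Gronwall's lemma, yield
$$\|\nabla\bar V_t\|_{\rm HS}\le\Lambda e^{t/\tau}\big(e^{2/\sqrt\tau}+t\sqrt{2/\tau}\big).$$

By (2), a degree $k$ depending only on $\tau$ and $T$ ensures $\|\bar V_t-\Pi_k\bar V_t\|_2\le\tau\Lambda/3$. Also $\Pi_k\bar V_t\in\mathcal P_k(D,\Lambda)$. Let $P_y$ be the first element of $\mathcal N$, in a fixed ordering, within distance $\tau\Lambda/3$ of it. Then $\|Y_t-Z_t-P_y(\xi)\|_2\le\tau\Lambda$. Lemma 5.1(b) and joint convexity give
$$\mathrm{KL}(\pi^y|q_{P_y,\tau})\le2\tau\Lambda^2\le\varepsilon\zeta\Lambda^2.\tag{8}$$

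By (7), (8) and Lemma 5.3, for $m=\lceil nW/\zeta^4\rceil$ there is $q_0\in\mathcal Q$ such that
$$\pi(q_0\ge\lambda_0F_\sigma\rho)\ge1-12\zeta,\qquad\lambda_0=1/(2Wp_\sigma).\tag{9}$$

*(iv) Selection from the particles.* The Dvoretzky–Kiefer–Wolfowitz inequality [Mas90] states that the empirical distribution function of $M$ independent, identically distributed real variables is uniformly within $\zeta$ of the true one, except with probability $2e^{-2M\zeta^2}$. Apply it to the statistic $q/(F_\sigma\rho)$ for every $q\in\mathcal Q$, and suppose that
$$M\ge\frac{\log(2|\mathcal Q|/\eta)}{2\zeta^2}.\tag{10}$$
The law of the particles is within $\zeta$ of $\pi$ in total variation. So with probability at least $1-\eta$, simultaneously for all $q\in\mathcal Q$ and $\lambda>0$, the fraction of particles in $\{q\ge\lambda F_\sigma\rho\}$ is within $2\zeta$ of the $\pi$-measure of that set.

On this event, (9) makes $(q_0,\lambda_0)$ admissible in Step 2, so $\hat\lambda\ge\lambda_0$. Moreover $\pi(\hat q\ge\hat\lambda F_\sigma\rho)\ge1-16\zeta$. Lemma 5.4 now bounds the conditional nRMSE by $\eta$ as soon as $N\ge32bW/\eta^2$.

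Finally, $|\mathcal Q|\le|\mathcal N|^m$. By (1), the right-hand side of (10) is at most $Cnd^{2k+1}e^{\varepsilon\Lambda^2}$. $\square$

**5.8 Proof of Corollary 3.7.** The potential $|x|^2/2-\log F_\sigma$ has Hessian
$$I+\frac{F_\sigma(1-F_\sigma)}{\sigma^2}\nabla g\nabla g^\top+\frac{1-F_\sigma}\sigma\nabla^2g ,$$
whose norm is at most $L=1+\kappa+\Lambda^2/4$. We use [VW19, Theorem 1]: for an $L$-smooth potential whose Gibbs measure $\pi$ satisfies $\mathrm{LSI}(c)$, the law $\rho_j$ of ULA after $j$ steps of size $\delta\le1/(4cL^2)$ obeys
$$\mathrm{KL}(\rho_j|\pi)\le e^{-j\delta/c}\,\mathrm{KL}(\rho_0|\pi)+8c\,\delta\,dL^2 .$$

Here $\rho_0=\rho$, and Gaussian concentration gives
$$\mathrm{KL}(\rho|\pi)=\log\mathbb Ee^{f(Z)}-\mathbb Ef(Z)\le\Lambda^2/2 .$$
Take $\delta=\zeta^2/(8cdL^2)$ and $j=\lceil(c/\delta)\log(\Lambda^2/\zeta^2)\rceil$. The divergence is then at most $2\zeta^2$, so Pinsker's inequality gives the accuracy required in Step 1.

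Each particle costs $O(d\Lambda^4\log(e\Lambda))$ calls. Apply Theorem 3.6 with $\varepsilon/2$, and absorb the factor $\Lambda^4\log(e\Lambda)$ into $e^{\varepsilon\Lambda^2/2}$. $\square$
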